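# A Short Proof of One-Stage Contraction under Lippman's Conditions

Claude

*Autonomous unpublished manuscript*

Van Nunen and Wessels proved that, for a discounted semi-Markov decision process satisfying Lippman's conditions, the policy operators are one-stage contractions in a suitable weighted supremum norm. This note gives a shorter proof. The weight is Lippman's own plus a constant, and only one of his $m$ moment inequalities is used. The constant exists because a polynomial with negative leading coefficient is bounded above on the half-line.

Lippman [4] treats unbounded rewards by means of a supremum norm with weight $w^m$, and obtains $N$-stage contraction in the sense of Denardo [1]. Van Nunen and Wessels [5] improve this to one-stage contraction, within the weighted norm framework of Wessels [7]. They take the weight $(w+d)^m$, expand it by the binomial theorem, estimate each term by the corresponding moment inequality, sum the terms again, and adjust $d$ by means of an $m$th root. With the weight $w^m+c$ this computation is not needed, since the constant passes through the integral unchanged.

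Adding a constant to a weight is a familiar device. The authors of [5] use $n+c$ and $n^2+c$ in their queueing example, and for $m=1$ their general weight has the form used here. Toda [6, Proposition 4] uses a linear weight with a large constant in a savings problem. The absorption of an additive term of a drift inequality into the weight also appears, as I recall, in Gordienko and Minjárez-Sosa [2] and in Hernández-Lerma and Lasserre [3, §8.3]. The contribution of this note is the observation that Lippman's last moment inequality is already such a drift inequality for $w^m$, so that the device proves the theorem for every $m$ at once. I have not seen the theorem proved in this way.

The notation is that of [5]. Action $a\in A$ in state $x\in S$ earns the reward $r(x,a)$, and the next state has the probability distribution $q(\cdot\mid x,a)$. The transition time has distribution $t(\cdot\mid x,a)$ and is discounted at rate $\alpha>0$, which gives the factor

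$$\beta(x,a)\equiv\int_0^\infty e^{-\alpha\tau}\,t(d\tau\mid x,a).$$

These data, the policies $f:S\to A$ and all functions on $S$ are understood to be measurable. The operator of a policy $f$ is

$$(T_fu)(x)\equiv r(x,f(x))+\beta(x,f(x))\int_S u(y)\,q(dy\mid x,f(x)),$$

where the last term is read as zero if $\beta(x,f(x))=0$. For a function $v>0$ on $S$, let $B_v$ be the Banach space of real functions $u$ with $\|u\|_v\equiv\sup_x|u(x)|/v(x)<\infty$.

Lippman's conditions ask for a function $w\geqslant1$ on $S$, an integer $m\geqslant1$, and numbers $0\leqslant\beta<1$, $b>0$, $M>0$ such that, for all $x$ and $a$,

$$\beta(x,a)\leqslant\beta,\qquad |r(x,a)|\leqslant Mw(x)^m,$$

$$\int_S w(y)^n\,q(dy\mid x,a)\leqslant[w(x)+b]^n\qquad(n=1,\dots,m).\tag{1}$$

**THEOREM** (van Nunen and Wessels [5]). (i) *Assume Lippman's conditions, and let $\rho$ be any number with $\beta<\rho<1$. Then there is a function $v>0$ on $S$ such that, for all $x$ and $a$,*

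$$\beta(x,a)\leqslant\beta,\qquad |r(x,a)|\leqslant Mv(x),\qquad \beta\int_S v(y)\,q(dy\mid x,a)\leqslant\rho v(x).\tag{2}$$

(ii) *Let any function $v>0$ and any numbers $0\leqslant\beta<\rho<1$, $M>0$ satisfy* (2) *for all $x$ and $a$. Then each $T_f$ maps $B_v$ into itself, and*

$$\|T_fu_1-T_fu_2\|_v\leqslant\rho\|u_1-u_2\|_v\qquad(u_1,u_2\in B_v).$$

PROOF. (i) The polynomial $\beta(z+b)^m-\rho z^m$ has leading coefficient $\beta-\rho<0$, so it is bounded above on $z\geqslant0$. Choose $c\geqslant0$ so large that $(\rho-\beta)c$ is an upper bound, that is,

$$\beta[(z+b)^m+c]\leqslant\rho[z^m+c]\qquad(z\geqslant0).\tag{3}$$

Put $v\equiv w^m+c$. Then $v>0$ and $|r(x,a)|\leqslant Mv(x)$. By (1) with $n=m$, followed by (3),

$$\beta\int_S v(y)\,q(dy\mid x,a)\leqslant\beta\big[(w(x)+b)^m+c\big]\leqslant\rho v(x).$$

(ii) This is the usual estimate [5], [7]. If $u\in B_v$, then $|u|\leqslant\|u\|_v\,v$, and (2) gives

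$$\Big|\beta(x,a)\int_S u(y)\,q(dy\mid x,a)\Big|\leqslant\rho\|u\|_v\,v(x).$$

With $a=f(x)$ this shows that $\|T_fu\|_v\leqslant M+\rho\|u\|_v<\infty$. Applied to $u=u_1-u_2$ it gives the contraction inequality, because the rewards cancel. ∎

REMARKS. The proof is complete without the following comments, which compare it with the earlier results.

(1) The space is the same as Lippman's. Indeed, the weight of part (i) satisfies $w^m\leqslant v\leqslant(1+c)w^m$, so $\|\cdot\|_v$ is equivalent to his norm. In that norm a product $T_{f_1}\cdots T_{f_J}$ therefore has Lipschitz constant at most $(1+c)\rho^J$. Thus his $J$-stage contraction is a consequence of the proof. The general renorming arguments discussed in [5, Remark 3] need it as a hypothesis.

(2) No value of $c$ is needed for the theorem, but one is easily given. Let $\theta\equiv(\beta/\rho)^{1/m}$ and $d\equiv b\theta/(1-\theta)$. For $\beta>0$ this $d$ is the least shift allowed in [5, Lemma 1]. Since $\theta(z+b)=\theta z+(1-\theta)d$, convexity of the $m$th power gives

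$$\beta(z+b)^m=\rho[\theta z+(1-\theta)d]^m\leqslant\rho\theta z^m+\rho(1-\theta)d^m\leqslant\rho z^m+(\rho-\beta)d^m,$$

where the last step uses $\theta\leqslant1$ and $\rho\theta\geqslant\rho\theta^m=\beta$. Hence (3) holds with $c=d^m$. As $w^m+d^m\leqslant(w+d)^m$, the same contraction factor is obtained with a weight that is nowhere larger than the weight of [5]. If (1) holds with $b=0$, one may take $c=0$.

(3) Only the case $n=m$ of (1) was used. For integer $m$ this is an economy in the proof and not a weaker hypothesis, since that case implies the others by Jensen's inequality. The binomial computation of [5] could also be replaced by an appeal to Minkowski's inequality in $L^m(q)$. The proof above needs neither inequality. It uses only that integration against $q$ is linear, preserves order and leaves constants unchanged.

(4) The exponent need not be an integer. For every real $m>0$, the function $\beta(z+b)^m-\rho z^m$ is continuous on $z\geqslant0$ and tends to $-\infty$, so (3) holds for large $c$. Part (i) therefore remains true, with the same proof, when $m$ is any positive real number and (1) is assumed for $n=m$ alone.
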